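\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Which Parameters Have Unbiased Estimators\\ under Sublinear Expectation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let an i.i.d.\ sample have an arbitrary unknown sublinear distribution on a compact space. We ask when the worst-case value of a statistical functional has an unbiased estimator in the sense of Jin and Peng. With a fixed sample size, the functional must be a monotone polynomial in a single mean. With a random sample size, the estimable functionals are, up to a change of scale, exactly the implicit means. In particular, the estimable coherent risk measures are the expectiles. For smooth functionals without critical points on a finite space, the least bias with $n$ observations either decays faster than every power of $n$ or has exact order $1/n$, according as the functional is elicitable or not.

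\medskip
{\bf Keywords:} sublinear expectation, unbiased estimation, elicitability, Bernoulli factory, upper variance.
\end{abstract}

\section{Introduction}

In Peng's theory of sublinear expectations \cite{Peng}, the distribution of an observation is a convex set $\cP$ of probability laws. Each term of an i.i.d.\ sample may be drawn from any member of $\cP$, chosen in the light of the earlier terms. Jin and Peng \cite{JP} called a statistic unbiased if its sublinear expectation equals the parameter. They showed that for a maximal distribution the sample maximum is the largest unbiased estimator of the upper mean, and proposed the max-mean method for general distributions. Error bounds for that method are given in Fang et al.\ \cite{FPSS}, a likelihood interpretation in Li, Liu and Lu \cite{LLL}, and financial applications in \cite{LLY,PY}. Many parameters of interest are not upper means, however. The upper variance and worst-case risk measures have the form
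\[
\overline h(\cP)=\sup_{P\in\cP}h(P)
\]
with $h$ nonlinear. As far as we know, it has not been determined which of them can be estimated without bias.

For linear expectations this question has classical answers. By Halmos \cite{Halmos}, the functionals estimable from a fixed number of observations are the polynomials in $P$, such as the variance. By Keane and O'Brien \cite{KO}, every continuous function of the success probability of a coin has a bounded unbiased estimator with a random sample size. For rates and multivariate versions see \cite{NP,HNP,PS,Taylor}. In these results the laws being sampled do not change over time.

In this paper we answer both questions under sublinear expectation. With a fixed sample size, $\overline h$ is estimable if and only if $h(P)=g(\int\varphi\,dP)$, where $g$ is a polynomial whose derivative is positive inside the range of the mean (Theorem \ref{fixed}). With a random sample size, the estimable functionals are, up to a change of scale, the roots of one equation $\int\psi(x,t)P(dx)=0$ (Theorem \ref{main}). The necessary conditions assume no regularity of $h$. On a finite sample space we also determine the permitted changes of scale exactly. On an infinite one we leave open only how fast they may flatten at the two extreme values of $h$.

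Unbiased estimation under model uncertainty is thus governed by elicitability, a notion from forecast evaluation \cite{Gneiting} which plays no such role in the linear theory. The obstruction is also quantitative (Theorem \ref{tri} and Corollary \ref{var}). For example, the least possible bias has exact order $n^{-1}$ for the upper variance and $n^{-1/2}$ for worst-case expected shortfall.

Section 2 recalls sublinear distributions and introduces implicit means. Section 3 characterizes the estimable parameters. Section 4 turns to general estimators and finds how small their bias can be.

\section{Preliminary}

\subsection{Sublinear distributions}

Let $E$ be a compact metric space and $\cM$ the set of its probability measures, with the weak topology. We write $P\varphi=\int\varphi\,dP$, and $[P,Q]$ for the segment of mixtures of $P$ and $Q$. We fix $R\in\cM$ with full support.

A \textbf{sublinear distribution} is a monotone, constant preserving, sub-additive and positively homogeneous functional on $C(E)$. It equals $\varphi\mapsto\max_{P\in\cP}P\varphi$ for a unique nonempty closed convex set $\cP\subset\cM$ (see \cite{Peng}). We call every such set a \textbf{model}. The maximal distribution on an interval corresponds to the model of all laws on that interval.

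\subsection{Independent samples}

Let $X_1,X_2,\dots$ be the coordinates on $\Omega=E^{\N}$. They are i.i.d.\ in Peng's sense, with model $\cP$, under the following sublinear expectation. For $f_n\in C(E^n)$ put
\begin{equation}\label{rec}
f_{k-1}(x_1,\dots,x_{k-1})=\max_{P\in\cP}\int f_k(x_1,\dots,x_{k-1},y)P(dy),\qquad \hE_\cP[f_n]=f_0 .
\end{equation}
This extends to $C(\Omega)$ by uniform approximation. A law on $\Omega$ is \textbf{admissible} for $\cP$ if the conditional law of each $X_i$ given its predecessors lies in $\cP$. By backward induction, $\hE_\cP[T]$ is the supremum of the means of $T$ under admissible laws.

\subsection{Implicit means}

\begin{definition}
Let $h$ map $\cM$ onto a nondegenerate compact interval $I$. A function $\psi\in C(E\times I)$ is an \textbf{identification function} for $h$ if, writing $\psi_t=\psi(\cdot,t)$,
\begin{equation}\label{sign}
\sgn P\psi_t=\sgn(h(P)-t)\qquad\text{for all }P\in\cM,\ t\in I .
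\end{equation}
We call $h$ an \textbf{implicit mean} if it has an identification function such that
\begin{equation}\label{mono}
t\mapsto t+\psi(x,t)\quad\text{is nondecreasing for every }x\in E.
\end{equation}
\end{definition}

An identification function that is uniformly Lipschitz in $t$ satisfies (\ref{mono}) after multiplication by a small constant. So means, ratios $P\varphi_1/P\varphi_2$ with $\varphi_2>0$, and expectiles are implicit means. The expectile of level $\alpha\in(0,1)$ is given by $\psi(x,t)=\alpha(x-t)^+-(1-\alpha)(x-t)^-$. After an affine change of $h$ we may always assume $I=[0,1]$ and $|\psi|\le1$.

Functionals satisfying (\ref{sign}) appear in the utility theory of Dekel \cite{Dekel} and Chew \cite{Chew}. They are continuous and have convex level sets. They are also \textbf{elicitable}: $h(P)$ is the unique minimizer of an expected score $\int S(x,t)P(dx)$, here with $\partial_tS=-\psi$. Every elicitable functional has convex level sets \cite{Gneiting}.

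\section{Main result}

From now on $h:\cM\to\R$ is nonconstant, $\overline h(\cP)=\sup_\cP h$ and $\underline h(\cP)=\inf_\cP h$.

\begin{definition}
A \textbf{sequential estimator} reads $X=(X_1,X_2,\dots)$ up to a time $\tau\ge1$ and reports a number $Y$. It may use random numbers independent of $X$. We require that $Y$ be bounded by a constant, that $\tau$ be almost surely finite for every data sequence, and that $\Pr(\tau=n\mid X)$ and $\bE[Y1_{\tau=n}\mid X]$ be continuous functions of $X_1,\dots,X_n$. By Dini's theorem, $T=\bE[Y\mid X]$ belongs to $C(\Omega)$. The estimator is \textbf{unbiased} for $\overline h$ if
\begin{equation}\label{unb}
\hE_\cP[T]=\overline h(\cP)\qquad\text{for every model }\cP .
\end{equation}
\end{definition}

For a fixed sample size, (\ref{unb}) is the requirement of \cite{JP}, imposed on all sublinear distributions.

We first construct estimators. Let $h$ be an implicit mean with $I=[0,1]$. A \textbf{position} at time $n$ is a continuous function $V(w,t)$ on $E^n\times[0,1]$. Its \textbf{width} is $d(V)=V(\cdot,1)-V(\cdot,0)$. It is \textbf{steep} if, for some $c>0$, $V(w,t)-ct$ is nondecreasing in $t$ for all $w$. A \textbf{move} replaces $V$ by
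\[
V(w,t)+\lambda(w,t)\psi(x_{n+1},t),\qquad\text{where $\lambda\ge0$ is continuous.}
\]
For fixed $t$, a move is a bet on the identification function, as in the sequential tests of \cite{CLZ}. Our aim is to start from $V_0(t)=t$ and bet at all $t$ at once, so that the dependence on $t$ disappears. The next lemma then gives an estimator by the usual device of nested bounds \cite{NP,LKPR}.

\begin{lemma}\label{game}
Let $V_0(t)=t$, and let $V_n$ arise from $V_{n-1}$ by a move. Suppose that, along a subsequence, $V_n$ is nondecreasing in $t$ and $d(V_n)\to0$ uniformly. Then $\overline h$ has an unbiased sequential estimator with $Y\in\{0,1\}$ and $\Pr(\tau>n\mid X)=d(V_n)$. It also satisfies $-\hE_\cP[-T]=\underline h(\cP)$.
\end{lemma}

\begin{proof}
By (\ref{sign}), $\psi_0\ge0\ge\psi_1$. Hence $V_n(\cdot,0)$ increases and $V_n(\cdot,1)$ decreases with $n$, to a common limit $T$. Draw $\xi$ uniformly from $(0,1)$. Report $1$ as soon as $\xi<V_n(X,0)$, and $0$ as soon as $\xi>V_n(X,1)$. Then $\bE[Y\mid X]=T$, and $\tau$ has the stated law.

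Along the subsequence, $V_n(\cdot,t)\to T$ uniformly for each $t$. Take $t=\overline h(\cP)$. Then $\max_\cP P\psi_t=0$, so (\ref{rec}) gives $\hE_\cP[V_n(\cdot,t)]=t$ for all $n$. Thus $\hE_\cP[T]=t$. The choice $t=\underline h(\cP)$ gives the last assertion.
\end{proof}

\begin{lemma}\label{contract}
From any steep position $V$, finitely many moves lead to a steep position whose width is at most $\frac34d(V)$ for all data.
\end{lemma}

\begin{proof}
We may assume $|\psi|\le1$. Subtracting $V(w,0)$ and dividing by $d(V)(w)$, we may also assume $V(w,0)=0$ and $V(w,1)=1$. We suppress $w$. All functions below depend continuously on it, and the constants $c,\delta,\kappa,A,K,M,N$ do not depend on it.

\emph{Step 1: splitting $V$.} Write $V=ct+U$, with $0<c\le\frac1{16}$ and $U$ nondecreasing. Define $u$ by $V(u)=\frac12$. By compactness there is $\delta>0$ such that $a=u-\delta>0$, $b=u+\delta<1$ and $V(b)-V(a)\le\frac1{16}$. Put
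\[
G=(U(a)-U)^+,\qquad H=(U-U(b))^+,\qquad U^\circ=U+G-H .
\]
Then $-G$, $H$ and $U^\circ$ are nondecreasing, and $0\le G,H\le\frac12$. Moreover $G=0$ on $[a,1]$ and $H=0$ on $[0,b]$.

There are $\kappa\in(0,1]$ and $A>0$ such that every finite positive measure $\nu$ on $E$, of mass $|\nu|$, satisfies
\begin{equation}\label{margin}
\begin{aligned}
\nu\psi_t&\ge\kappa|\nu|-A(\nu\psi_u)^- &&\text{for }t\le a,\\
-\nu\psi_t&\ge\kappa|\nu|-A(\nu\psi_u)^+ &&\text{for }t\ge b.
\end{aligned}
\end{equation}
Indeed, $P\psi_t>0$ on the compact set of $(w,t,P)$ with $t\le a$ and $P\psi_u\ge0$. So for some $\kappa,\gamma>0$ we have $P\psi_t\ge\kappa$ whenever $t\le a$ and $P\psi_u\ge-\gamma$. The first line follows with $A=2/\gamma$, and the second is symmetric.

\emph{Step 2: weights.} We use exponential weights with two experts \cite{CBL}. Let $x_1,\dots,x_N$ be the next observations. Put $y_i=\psi(x_i,u)$, $S_i=y_1+\dots+y_i$ and
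\[
\phi(s)=\sqrt N\log(1+e^{s/\sqrt N}),\qquad \sigma_i=\phi'(S_{i-1})\in(0,1).
\]
Since $\phi''\le1/(4\sqrt N)$, we have $0\le\phi(S_N)\le\sqrt N\log2+\sum\sigma_iy_i+\sqrt N/8$. Hence $\sum\sigma_iy_i\ge-\sqrt N$. By symmetry, $\sum(1-\sigma_i)y_i\le\sqrt N$.

For $0<M\le N/2$ let $p_i^+=M\sigma_i/N$, $p_i^-=M(1-\sigma_i)/N$ and $\nu^\pm=\sum p_i^\pm\delta_{x_i}$. Then $|\nu^+|+|\nu^-|=M$, and (\ref{margin}) gives
\begin{equation}\label{drift}
\nu^+\psi_t\ge\kappa|\nu^+|-\frac{AM}{\sqrt N}\quad(t\le a),\qquad
-\nu^-\psi_t\ge\kappa|\nu^-|-\frac{AM}{\sqrt N}\quad(t\ge b).
\end{equation}

\emph{Step 3: the moves.} Put $K=1/\kappa$, $e_+(t)=e^{K(t-1)}$, $e_-(t)=e^{-Kt}$ and
\[
\Pi_k^\pm(t)=\prod_{i\le k}\bigl(1\mp p_i^\pm e_\pm(t)\psi(x_i,t)\bigr),\qquad
V^{(k)}=ct+U^\circ-G\Pi_k^++H\Pi_k^- .
\]
All factors lie in $[\frac12,\frac32]$. We have $V^{(0)}=V$, and $V^{(k)}$ arises from $V^{(k-1)}$ by the move with
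\[
\lambda=G\Pi^+_{k-1}p_k^+e_++H\Pi^-_{k-1}p_k^-e_-\ge0 ,
\]
which does not depend on $x_k$.

\emph{Step 4: estimates.} Put $\eps=KAM/\sqrt N+2(K+1)M^2/N$. By (\ref{mono}), each $\psi(x_i,\cdot)$ is continuous and of bounded variation, with $d\psi(x_i,t)\ge-dt$ as measures. We use the chain rule, the bound $|(1-z)^{-1}-1|\le2|z|$ for $|z|\le\frac12$, and (\ref{drift}). On $[0,a]$ they give
\begin{align*}
-d\log\Pi_N^+&\ge e_+\sum_i\frac{p_i^+(K\psi(x_i,t)-1)}{1-p_i^+e_+\psi(x_i,t)}\,dt\\
&\ge e_+\Bigl(K\nu^+\psi_t-|\nu^+|-\frac{2(K+1)M^2}{N}\Bigr)dt\ \ge\ -\eps\,dt .
\end{align*}
On $[b,1]$ they give in the same way
\[
d\log\Pi_N^-\ge e_-\sum_i\frac{p_i^-(-K\psi(x_i,t)-1)}{1+p_i^-e_-\psi(x_i,t)}\,dt\ge-\eps\,dt .
\]
Also, by $1+z\le e^z$ and (\ref{drift}), $\Pi_N^\pm\le\exp(\eps-\kappa e^{-K}|\nu^\pm|)$ on the respective intervals.

The product rule now yields $dV^{(N)}\ge(c-\eps e^\eps)\,dt$ on $[0,1]$. One of $|\nu^\pm|$ is at least $M/2$, so the width of $V^{(N)}$ is at most
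\[
\tfrac18+\tfrac12e^\eps\bigl(1+\exp(-\kappa e^{-K}M/2)\bigr).
\]
Choose $M$ large, and then $N$ so large that $\eps$ is small. Then $V^{(N)}$ is steep and its width is at most $\frac34$.
\end{proof}

Conversely, every unbiased estimator comes from a sequence of moves. A \emph{word} is an element of some $E^k$, $k\ge0$, and $wy$ denotes concatenation.

\begin{lemma}\label{structure}
Let $T\in C(\Omega)$ satisfy \textup{(\ref{unb})}. Then $h$ is continuous. Normalize its range to $[0,1]$.

\textup{(a)} On every segment of $\cM$, $h$ is constant or strictly monotone.

\textup{(b)} For every word $w$, $\int T(w,\cdot)\,dP^{\N}=V(w,h(P))$, where $V(w,t)$ is jointly continuous and nondecreasing in $t$.

\textup{(c)} There are an identification function $\psi^*$ for $h$ and continuous $\lambda\ge0$ such that, for all $w,y,t$ and $Q\in\cM$,
\begin{align}
V(wy,t)-V(w,t)&=\lambda(w,t)\psi^*(y,t),\label{incr}\\
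h(Q)-t&=\sum_{j\ge0}Q\psi^*_t\int\lambda(w,t)\,Q^j(dw).\label{sum}
\end{align}
\end{lemma}

\begin{proof}
The function $v(w,P)=\int T(w,\cdot)\,dP^\N$ is jointly continuous. Taking $\cP=\{P\}$ shows that it equals $h(P)$ for the empty word. Put
\[
D(w,P;Q)=\int v(wy,P)\,Q(dy)-v(w,P).
\]
This is affine in $Q$ and vanishes at $Q=P$. Replace $P$ by $Q$ in one coordinate after another. Since $T$ is uniformly continuous, we obtain
\begin{equation}\label{tele}
v(w,Q)-v(w,P)=\sum_{j\ge0}\int D(ww',P;Q)\,Q^j(dw').
\end{equation}
We also have the first order condition
\begin{equation}\label{foc}
h(P)=\max_{[P,Q]}h\quad\Longrightarrow\quad D(w,P;Q)\le0\ \text{ for all words $w$ over }\supp P .
\end{equation}
To see this, sample from $P$ at all times, except that $X_{k+1}$ is drawn from $Q$ when $D(X_1\cdots X_k,P;Q)>0$. This law is admissible for $[P,Q]$, and gives $T$ the mean $h(P)+\int D^+dP^k$. By (\ref{unb}) the integral is zero, and (\ref{foc}) follows by continuity.

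(a) Let $P_s=(1-s)P_0+sP_1$, and suppose that $g(s)=h(P_s)$ is not constant. Write $D(w,P_s;P_r)=(r-s)\Lambda(w,s)$. Let $A^\pm$ be the set of $s\in(0,1)$ such that $\pm\Lambda(w,s)\ge0$ for all words over $\supp P_{1/2}$. These sets are closed in $(0,1)$. They are disjoint, since a common point would make $g$ constant by (\ref{tele}).

By (\ref{foc}), an interior local maximum of $g$, strict or not, would lie in both sets. So there is none. Hence, if $s_0$ minimizes $g$, then $g$ is strictly decreasing on $[0,s_0]$ and strictly increasing on $[s_0,1]$. By (\ref{foc}) again, $(0,s_0)\subset A^-$ and $(s_0,1)\subset A^+$. As the sets are closed and disjoint, $s_0$ is $0$ or $1$.

(b) We claim that, for all $w,P,Q$,
\begin{equation}\label{weak}
D(w,P;Q)\le0\ \text{ if }h(Q)\le h(P),\qquad D(w,P;Q)\ge0\ \text{ if }h(Q)\ge h(P).
\end{equation}
First let $P$ have full support. The first inequality follows from (a) and (\ref{foc}). For the second, let $P_s=(1-s)P+sQ$ with $0<s<1$. Then $h(P)\le h(P_s)$, so $D(w,P_s;P)\le0$. By affinity $D(w,P_s;Q)\ge0$, and we let $s\to0$.

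In general, if $h(P)=h(Q)$, we can make either strict inequality hold by slightly mixing one of the two laws with a maximizer or minimizer of $h$, using (a). A strict inequality survives a slight mixing of $P$ with $R$. So (\ref{weak}) holds for all pairs by continuity.

By (\ref{tele}) and (\ref{weak}), $v(w,P)$ is a nondecreasing function $V(w,\cdot)$ of $h(P)$. It is jointly continuous because $(w,P)\mapsto(w,h(P))$ is a continuous surjection between compact metric spaces.

(c) Put $\psi^w(y,t)=V(wy,t)-V(w,t)$, so that $Q\psi^w_t=D(w,P;Q)$ when $h(P)=t$. Let
\[
\psi^*=\sum_{j\ge0}2^{-j}\int\psi^w\,R^j(dw).
\]
If $h(Q)=t$, all the numbers $Q\psi^w_t$ vanish. If $h(Q)>t$, they are nonnegative by (\ref{weak}) and not all zero by (\ref{tele}). Since $R$ has full support, $Q\psi_t^*>0$. The case $h(Q)<t$ is similar. Thus $\psi^*$ is an identification function, and $\psi^*_t\ne0$ for every $t$.

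Fix $w$, $t\in(0,1)$ and $Q^+$ with $h(Q^+)>t$. Choose $\lambda\ge0$ such that $f=\psi^w_t-\lambda\psi^*_t$ satisfies $Q^+f=0$. We know that $Qf=0$ on the level set $\{h=t\}$. If $h(Q)<t$, an interior point of $[Q,Q^+]$ lies in that set, so $Qf=0$. Joining one such $Q$ to the laws with $h>t$ shows that $f$ has mean zero under every law. Hence $f=0$.

This proves (\ref{incr}) for $0<t<1$ with $\lambda(w,t)=\|\psi^w_t\|_\infty/\|\psi^*_t\|_\infty$. This ratio is continuous for $0\le t\le1$, so (\ref{incr}) extends to the endpoints. Finally, (\ref{sum}) is (\ref{tele}) for the empty word.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{main}
For a nonconstant $h:\cM\to\R$, consider the following statements.

\textup{(A)} $h=g\circ h_0$, where $h_0$ is an implicit mean with range $[0,1]$, $g$ is continuous, and for some $c>0$ and some integer $k\ge0$,
\[
g(t)-g(s)\ge c\int_s^tu^k(1-u)^k\,du\qquad(0\le s<t\le1).
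\]

\textup{(B)} $\overline h$ has an unbiased sequential estimator.

\textup{(C)} $h=g\circ h_0$, where $h_0$ is an implicit mean with range $[0,1]$, $g$ is continuous, and on each compact subinterval of $(0,1)$ the difference quotients of $g$ have a positive lower bound.

\noindent Then \textup{(A)}$\Rightarrow$\textup{(B)}$\Rightarrow$\textup{(C)}. If $E$ is finite, then \textup{(A)}$\Leftrightarrow$\textup{(B)}.
\end{theorem}

\begin{proof}
(A)$\Rightarrow$(B). Starting from $V_0(t)=t$, apply Lemma \ref{contract} repeatedly and then Lemma \ref{game}. This proves (B) for every implicit mean.

Let $\beta(t)$ be the probability of at least $k+1$ successes in $2k+1$ independent trials with success probability $t$. Its derivative is a positive multiple of $t^k(1-t)^k$. So the difference quotients of $\gamma=g\circ\beta^{-1}$ are at least some $c'>0$. Hence $P\mapsto\gamma(P\{1\})$ is an implicit mean on the sample space $\{0,1\}$, with identification function $c'(x-\gamma^{-1}(t))$.

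Run the estimator for $h_0$ on successive stretches of the data. Take majorities of successive groups of $2k+1$ reports, and feed these bits to the estimator for $\gamma$. This is a sequential estimator: it stops almost surely on every data sequence, and its defining functions are finite sums of products of continuous functions.

Fix a law admissible for $\cP$. Given all that precedes a run, the remaining data again have an admissible law. So the run reports $1$ with conditional probability at most $\overline h_0(\cP)$. Majority is monotone, so each bit equals $1$ with conditional probability at most $\beta(\overline h_0(\cP))$. The final report therefore has mean at most $\gamma(\beta(\overline h_0(\cP)))=\overline h(\cP)$. Equality holds under $P^\N$ when $P$ maximizes $h_0$ on $\cP$.

\smallskip
(B)$\Rightarrow$(C). We use Lemma \ref{structure}. Put $\lambda_j(t)=\int\lambda(w,t)R^j(dw)$. By (\ref{sum}) and the full support of $R$, for each $t$ some $\lambda_j(t)$ is positive. By compactness there is $k$ with $\sum_{j\le k}\lambda_j>0$ on $[0,1]$. Define
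\[
\psi(y,t)=\sum_{j\le k}\lambda_j(t)\psi^*(y,t),\qquad \rho(t)=\sum_{j\le k}\int V(w,t)\,R^j(dw).
\]
Then $\psi$ is an identification function for $h$. The function $\rho$ is continuous and strictly increasing, since its term $j=0$ is $t$. By (\ref{incr}),
\[
\psi(y,t)+\rho(t)=\sum_{j\le k}\int V(wy,t)\,R^j(dw),
\]
which is nondecreasing in $t$. So $\rho\circ h$ is an implicit mean.

Suppose $h(P)=s<t$ and $P\ge\eps R$. By (\ref{incr}), $\int V(w,s)P^j(dw)=s$ and $\int V(w,t)P^j(dw)\le t$. Since $V(w,t)\ge V(w,s)$ and $R^j\le\eps^{-j}P^j$, we get
\begin{equation}\label{lip}
\rho(t)-\rho(s)\le(k+1)\eps^{-k}(t-s).
\end{equation}
The image of $(1-\eps)\cM+\eps R$ under $h$ is an interval, and for small $\eps$ it contains any given compact subinterval of $(0,1)$. So $\rho$ is Lipschitz on such subintervals. After an affine normalization, (C) holds with $h_0=\rho\circ h$ and $g=\rho^{-1}$.

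\smallskip
(B)$\Rightarrow$(A) for finite $E$. We keep $\psi$ and $\rho$, and adjust the scale near the endpoints. For $i=0,1$ let $E_i=\{x:h(\delta_x)=i\}$. These sets are nonempty by (\ref{sign}). Choose $\delta<\frac12$ and $c_0>0$ such that $\psi(x,t)\ge c_0$ for $x\notin E_0$, $t\le\delta$, and $\psi(x,t)\le-c_0$ for $x\notin E_1$, $t\ge1-\delta$. Consider the identification function
\[
\chi(x,t)=\psi(x,t)\exp\frac{\rho(t\wedge\delta)-\rho(t\vee(1-\delta))}{c_0}.
\]
Since $d\psi\ge-d\rho$, we have $d\chi\ge-C\,d\rho$ everywhere, and $d\chi\ge-d\rho$ on $[\delta,1-\delta]$.

For the same reason, $\chi(x,\cdot)$ is nondecreasing on $[0,\delta]$ when $x\notin E_0$. Now let $x\in E_0$ and $y\in E_1$. Then $-\chi(x,t)/\chi(y,t)=s/(1-s)$, where $h((1-s)\delta_x+s\delta_y)=t$. By Lemma \ref{structure}(a), this ratio is strictly increasing in $t$. So $\chi(x,\cdot)$ decreases strictly from $0$ on $[0,\delta]$. Symmetrically, on $[1-\delta,1]$ the function $\chi(x,\cdot)$ is nondecreasing for $x\notin E_1$, and decreases strictly to $0$ for $x\in E_1$.

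Define $r$ by $r(0)=0$ and
\[
dr=\begin{cases}-\sum_{x\in E_0}d\chi(x,\cdot)&\text{on }[0,\delta],\\ d\rho&\text{on }[\delta,1-\delta],\\ -\sum_{x\in E_1}d\chi(x,\cdot)&\text{on }[1-\delta,1].\end{cases}
\]
Then $r$ is continuous and strictly increasing, $dr\le C\,d\rho$, and $\chi(x,\cdot)+r$ is nondecreasing for all $x$. So $h_0=r(h)/r(1)$ is an implicit mean.

Let $0<t\le\delta$, let $R_0$ be uniform on $E_0$, and let $y\in E_1$. Then $R_0\chi_t=-r(t)/|E_0|$, while $\chi(y,t)$ is bounded away from zero. Take $\eps=c\,r(t)$ with a small constant $c$. The mean of $\chi_t$ is negative under $(1-\eps)R_0+\eps R$ and positive under $(1-\eps)\delta_y+\eps R$. Hence some $P\ge\eps R$ has $h(P)=t$. The same argument applies near $1$. By (\ref{lip}),
\[
dr\le C\,[r(t)(r(1)-r(t))]^{-k}\,dt\qquad\text{on }(0,1).
\]
This is the inequality in (A) for the inverse $g$ of $r/r(1)$.
\end{proof}

With a fixed sample size much less is estimable. The next result replaces Halmos's theorem.

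\begin{theorem}\label{fixed}
For a nonconstant $h$, some $T\in C(E^n)$, $n\ge1$, satisfies \textup{(\ref{unb})} if and only if $h(P)=g(P\varphi)$, where $\varphi\in C(E)$ and $g$ is a polynomial with $g'>0$ on $(\min\varphi,\max\varphi)$.
\end{theorem}

\begin{proof}
Let $T$ satisfy (\ref{unb}), with $n$ minimal. Then $\varphi=T(w,\cdot)$ is nonconstant for some $w\in E^{n-1}$. By (\ref{incr}), $\varphi-V(w,t)=\lambda(w,t)\psi^*_t$, so $\lambda(w,t)>0$ for all $t$. Thus $P\varphi-V(w,t)$ has the sign of $h(P)-t$. It follows that $V(w,\cdot)$ is strictly increasing, and that $h(P)=g(P\varphi)$ with $g$ its inverse. Since $h(P)=P^nT$ is a polynomial along each segment, $g$ is a polynomial.

Given $m\in(\min\varphi,\max\varphi)$, take $P$ of full support with $P\varphi=m$, and $y$ with $\varphi(y)>m$. Apply (\ref{sum}) with $t=g(m)$ and $Q=(1-s)P+s\delta_y$, and keep only the term $j=n-1$. This gives
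\[
\frac{g(Q\varphi)-g(m)}{Q\varphi-m}\ge\frac1{\lambda(w,t)}\int\lambda(w',t)\,Q^{n-1}(dw').
\]
As $s\to0$ the right side has a positive limit. So $g'(m)>0$.

Conversely, assume $\min\varphi=0$ and $\max\varphi=1$. By a theorem of Bernstein and Hausdorff (see \cite{PR}), a polynomial that is positive on $[0,1]$ is a nonnegative combination of $m^i(1-m)^{d-i}$, $0\le i\le d$, for some $d$. The same holds for $g'$, as one sees by factoring out its zeros at $0$ and $1$. Integrating, $g(m)=\sum_i\gamma_i\binom nim^i(1-m)^{n-i}$ with $\gamma_0\le\dots\le\gamma_n$. Put
\[
T(x)=\sum_{b\in\{0,1\}^n}\gamma_{b_1+\dots+b_n}\prod_{i=1}^n\varphi(x_i)^{b_i}(1-\varphi(x_i))^{1-b_i}.
\]
This is affine and nondecreasing in each $\varphi(x_i)$. So each step of (\ref{rec}) replaces one $\varphi(x_i)$ by $\max_\cP P\varphi$, and (\ref{unb}) follows.
\end{proof}

\begin{corollary}
Let $h$ be a law-invariant coherent risk measure of bounded losses. Then $\overline h$ has an unbiased sequential estimator on every compact interval $E$ if and only if $h$ is an expectile of level $\alpha\in[\frac12,1)$.
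\end{corollary}

\begin{proof}
Expectiles are implicit means, so Theorem \ref{main} applies. Conversely, by Lemma \ref{structure}, $h$ has convex level sets and is weakly continuous on the laws over each compact interval. A law-invariant coherent risk measure with convex level sets is either such an expectile or the essential supremum \cite{DBBZ} (see also \cite{Ziegel}). The essential supremum is not weakly continuous.
\end{proof}

\begin{remark}
The average of $L$ successive runs of the estimator in Lemma \ref{game} is again unbiased. Under every admissible law, its mean squared distance from $[\underline h(\cP),\overline h(\cP)]$ is at most $1/(4L)$, because the conditional mean of each report lies in that interval. In contrast with the maximal distributions of \cite{JP}, no solution of \textup{(\ref{unb})} lies above another one, since all have the same mean under $R^\N$.
\end{remark}

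\section{General estimator}

When exact unbiasedness is impossible with $n$ observations, we ask how nearly it can be achieved.

\begin{definition}
The \textbf{least bias} for $\overline h$ at sample size $n$ is
\[
b_n(h)=\inf_{f\in C(E^n)}\ \sup_{\cP}\ \bigl|\hE_\cP[f]-\overline h(\cP)\bigr| .
\]
\end{definition}

The first lemma is a quantitative form of Lemma \ref{structure}(a). The symbol $\asymp$ denotes two-sided bounds with positive constants.

\begin{lemma}\label{lower}
Let $P_s=(1-s)P_0+sP_1$ and $s_0\in(0,1)$. Suppose that $|h(P_s)-h(P_{s_0})|\asymp|s-s_0|^p$ near $s_0$. Suppose also that either $s_0$ is a local maximum and $p>0$, or $s_0$ is a local minimum and $p>1$. Then $b_n(h)\ge cn^{-p/2}$ for some $c>0$ and all large $n$.
\end{lemma}

\begin{proof}
Assume $h(P_{s_0})=0$. Let $g(\beta)=h(P_s)$, where the log-odds of $s$ exceed those of $s_0$ by $\beta$. Then $c_1|\beta|^p\le|g(\beta)|\le C_1|\beta|^p$ for small $\beta$. Let $f\in C(E^n)$ have absolute bias at most $b$ in every model.

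Let $B_1,\dots,B_n$ be independent Bernoulli variables with mean $s_0$. Given them, draw the $X_i$ independently from $P_{B_i}$. Put $Z=n^{-1/2}\sum(B_i-s_0)$. By Jensen's inequality and Hoeffding's lemma, $m_j=\bE e^{jZ}$ lies in $[1,2]$ for $j=0,1,2$. Tilting by $e^{jZ}$ gives a classical i.i.d.\ law, so
\begin{equation}\label{iid}
\bigl|\bE[fe^{jZ}]-m_j\,g(j/\sqrt n)\bigr|\le m_jb .
\end{equation}
Next let $\phi>0$, with $\log\phi$ Lipschitz with constant $L$. After tilting by $\phi(Z)$, the conditional log-odds of each $B_i$ given the past are within $L/\sqrt n$ of those of $s_0$. The tilted law of the data is therefore admissible for the corresponding subsegment, and
\begin{equation}\label{tilt}
\bE[f\phi(Z)]\le\bE[\phi(Z)]\Bigl(b+\sup_{|\beta|\le L/\sqrt n}g(\beta)\Bigr).
\end{equation}

At a local maximum, take $\phi(z)=1-\theta e^z+\theta^2e^{2z}$ with $0<\theta<1$. Here $L=3$ works, so $\bE[f\phi(Z)]\le3b$ for large $n$. Expanding the left side by (\ref{iid}) gives
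\[
\bigl(c_1\theta-2^{p+1}C_1\theta^2\bigr)n^{-p/2}\le8b .
\]
A small fixed $\theta$ proves the claim.

At a local minimum, let $0<\theta\le\eps\le1$. Write $1+\theta e^z=\phi_1+\phi_2$, where
\[
\phi_1=1+\theta(e^z-\eps e^{2z})^+,\qquad\phi_2=\theta\min(e^z,\eps e^{2z}).
\]
We can take $L=\theta/\eps$ for $\phi_1$ and $L=2$ for $\phi_2$. Moreover $\bE\phi_1(Z)\le3$ and $\bE\phi_2(Z)\le2\theta\eps$. From (\ref{iid}) and (\ref{tilt}),
\[
\bigl(c_1\theta-3C_1(\theta/\eps)^p-2^{p+1}C_1\theta\eps\bigr)n^{-p/2}\le6b .
\]
Choose $\eps$ small, and then $\theta$ small, using $p>1$.
\end{proof}

For smooth implicit means, the construction of Section 3 can be made fast. We compose stochastic approximation steps in reverse order, and correct the errors by an iteration with smoothing of Nash--Moser type. Repeated correction under a positivity constraint is also the method of \cite{HNP} for an ordinary coin.

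\begin{lemma}\label{fast}
Let $h$ have range $[0,1]$ and an identification function $\psi$ whose $t$-derivatives of all orders are jointly continuous, with $-1\le\partial_t\psi\le-\gamma<0$. For every $r>0$, $\overline h$ has an unbiased sequential estimator with $\Pr(\tau>n\mid X)\le C_rn^{-r}$ for all data. Moreover $b_n(h)\le C_rn^{-r}$.
\end{lemma}

\begin{proof}
Write $\|W\|_l=\max_{1\le i\le l}\sup_{[0,1]}|W^{(i)}|$.

\emph{Step 1: compositions.} For $0<\eta\le\frac12$, the map $F_x(t)=t+\eta\psi(x,t)$ sends $[0,1]$ into itself, and $\frac12\le F_x'\le1-\gamma\eta$. Put $\Phi_k=F_{x_1}\circ\dots\circ F_{x_k}$. We claim that
\begin{equation}\label{comp}
\|U\circ\Phi_k\|_l\le C_l(1-\gamma\eta)^k\|U\|_l
\end{equation}
for all smooth $U$, where $C_1=1$ and $C_l$ does not depend on $k$, $\eta$ or the data. The case $l=1$ is clear. Assume (\ref{comp}) for $l$, and apply it to each term of
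\[
\log\Phi_k'=\sum_{i\le k}(\log F'_{x_i})\circ F_{x_{i+1}}\circ\dots\circ F_{x_k}.
\]
Since $\|\log F_x'\|_l\le C\eta$, we get $\|\log\Phi_k'\|_l\le C/\gamma$. Hence $\|\Phi_k\|_{l+1}\le C(1-\gamma\eta)^k$, and the chain rule gives (\ref{comp}) for $l+1$.

Let $U'\ge0$ and $U_k=U\circ\Phi_k$. By Taylor's formula with integral remainder,
\[
U_k=U_{k-1}\circ F_{x_k}=U_{k-1}+\eta U_{k-1}'\psi(x_k,\cdot)+e_k,\qquad \|e_k\|_l\le C\eta^2\|U_{k-1}\|_{l+2}.
\]
So $N$ moves with $\lambda_k=\eta U'_{k-1}\ge0$ turn $U$ into
\begin{equation}\label{euler}
U_N+\mathcal E,\qquad\text{where }\|\mathcal E\|_l\le C_l'\,\eta\|U\|_{l+2}\ \text{ for every }l.
\end{equation}

\emph{Step 2: iteration.} Fix an integer $l\ge4r$. There are linear smoothing operators $S_\theta$, $\theta\ge1$, and a constant $C_0\ge1$ such that
\begin{gather*}
\|W-S_\theta W\|_1\le C_0\theta^{-l}\|W\|_{l+1},\qquad\|S_\theta W\|_{l+1}\le C_0\|W\|_{l+1},\\
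\|S_\theta W\|_{i+2}\le C_0\theta^2\|W\|_i\quad(i=1,\,l+1).
\end{gather*}
To obtain them, extend $W'$ to $\R$ by a standard linear extension operator. Then convolve at scale $1/\theta$ with a smooth compactly supported kernel of integral $1$ whose moments of orders $1,\dots,l-1$ vanish, and integrate.

Let $\delta\le\frac12$ be a constant to be chosen. We show that after $j$ rounds of moves we can reach a position $\delta^j(t+W)$ with
\begin{equation}\label{inv}
\|W\|_1\le\tfrac14,\qquad\|W\|_{l+1}\le B:=\delta^{-2j},
\end{equation}
where $W\in C^\infty[0,1]$ depends continuously on the data. For $j=0$ take $W=0$. Given (\ref{inv}), put
\[
\theta=(12C_0B/\delta)^{1/l},\qquad\eta=c\,\delta\theta^{-2},\qquad N=\Bigl\lceil\frac{\log(24/\delta)}{\gamma\eta}\Bigr\rceil,
\]
and $U=(1-\delta)t+S_\theta W$. Then $\|W-S_\theta W\|_1\le\delta/12$, and hence $0\le U'\le2$. Make the moves of (\ref{euler}), multiplied by $\delta^j$. The new position is $\delta^{j+1}(t+\widetilde W)$, where
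\[
\delta\widetilde W=(W-S_\theta W)+U_N+\mathcal E .
\]
By (\ref{comp}), $\|U_N\|_1\le\delta/12$. Since $\|U\|_3\le C\theta^2$, a small constant $c$ gives $\|\mathcal E\|_1\le\delta/12$. So $\|\widetilde W\|_1\le\frac14$.

Next, $\|U\|_{l+1}\le CB$ and $\|U\|_{l+3}\le C\theta^2B$. So $\|\delta\widetilde W\|_{l+1}\le C^*B$, with $C^*$ independent of $j$ and $\delta$. If $\delta\le1/C^*$, then (\ref{inv}) holds for $j+1$.

Round $j$ uses $O(\delta^{-4j/l})$ observations. It ends in an increasing position of width at most $2\delta^j$. No move increases the width, so $d(V_n)\le Cn^{-l/4}$ for all $n$. Lemma \ref{game} gives the estimator. Finally, $|T-V_n(\cdot,0)|\le d(V_n)$ gives the bound on $b_n(h)$.
\end{proof}

In the linear theory, polynomial approximation gives every smooth functional on a simplex a bias smaller than any power of $1/n$. Under sublinear expectation this holds only for elicitable functionals.

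\begin{theorem}\label{tri}
Let $E$ be finite. Let $h$ be $C^\infty$ on the closed simplex $\cM$, with nowhere vanishing differential. Exactly one of the following holds.

\textup{(i)} $h$ is a polynomial in one mean $P\varphi$, and $b_n(h)=0$ for all large $n$.

\textup{(ii)} $h$ is elicitable but not of this form, and $0<b_n(h)=O(n^{-r})$ for every $r$.

\textup{(iii)} $h$ is not elicitable, and $b_n(h)\asymp1/n$.

\noindent In cases \textup{(i)} and \textup{(ii)}, for each $r$ there is an unbiased sequential estimator with $\bE[\tau^r\mid X]$ bounded. In case \textup{(iii)} there is no unbiased sequential estimator.
\end{theorem}

\begin{proof}
Normalize the range of $h$ to $[0,1]$. We distinguish two cases.

\emph{Case 1: there are an interior $P$ and a direction $v$ with $Dh(P)v=0$ and $D^2h(P)[v,v]\ne0$.} Then $h$ has a nondegenerate interior extremum along a segment. So some level set is not convex, and $h$ is not elicitable. Lemma \ref{structure} excludes an unbiased sequential estimator, and Lemma \ref{lower} gives $b_n(h)\ge c/n$.

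For the upper bound, let $L$ bound the Euclidean operator norm of $D^2h$. Let $\hat P$ and $\hat Q$ be the empirical laws of the first and second halves of the sample, and put
\[
f=h(\hat P)+Dh(\hat P)(\hat Q-\hat P)-\tfrac L2|\hat Q-\hat P|^2 .
\]
As a function of $\hat Q\in\cM$, this is concave and lies between $h(\hat Q)-L|\hat Q-\hat P|^2$ and $h(\hat Q)$. Under an admissible law, the conditional mean of $\hat Q$ given the first half belongs to $\cP$. So $\hE_\cP[f]\le\overline h(\cP)$ by Jensen's inequality. Under $P^n$, the mean of $f$ is at least $h(P)-C/n$ by Taylor's formula. Taking for $P$ a maximizer on $\cP$, we get $b_n(h)\le C/n$. This is (iii).

\emph{Case 2: there are no such $P$ and $v$.} We construct $\psi$ as required in Lemma \ref{fast}. Put $\iota(x,P)=Dh(P)(\delta_x-P)$.

In the interior of $\cM$, the level hypersurfaces have zero second fundamental form. So the component through $P$ lies in its tangent hyperplane. It is open and closed in the intersection of that hyperplane with the interior of $\cM$, and hence equals this intersection. Thus, for interior $P$ and any $Q$, either $h$ is constant on $[P,Q]$ or its derivative along the segment has no zero before $Q$. Therefore
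\[
\sgn Q\iota(\cdot,P)=\sgn(h(Q)-h(P))\qquad\text{for interior }P.
\]

Near each $t_0\in[0,1]$ there is a smooth curve $P_t$ with $h(P_t)=t$, which is interior for $0<t<1$. For $0<t_0<1$ this is the implicit function theorem. For $t_0=0$, use the segment from a minimizer $P_0$ to $R$. Along it $h$ has positive initial derivative, because $\iota(\cdot,P_0)$ is nonnegative and nonzero. The case $t_0=1$ is similar. Patch the functions $\iota(x,P_t)$ by a partition of unity in $t$. We obtain a smooth $\psi$, with $\psi_t\ne0$ for all $t$, which satisfies (\ref{sign}) for $0<t<1$.

The identity $P\psi_{h(P)}=0$ holds in the interior, and so on all of $\cM$. Differentiating it in the direction $\delta_x-P$ gives
\[
\psi(x,t)+\iota(x,P)\,P\partial_t\psi_t=0\qquad\text{at }t=h(P).
\]
So $P\partial_t\psi_t\ne0$ at $t=h(P)$. This quantity is nonpositive for interior $P$ by (\ref{sign}). Hence it is negative for all $P$.

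We now check (\ref{sign}) at $t=0$; the case $t=1$ is symmetric. By continuity $\psi_0\ge0$, and the convex set $\mathcal Z=\{P:P\psi_0=0\}$ contains the closed set $\{h=0\}$. If $P\in\mathcal Z$ is near $\{h=0\}$, then $t\mapsto P\psi_t$ has negative derivative on $[0,h(P)]$ and vanishes at both ends. So $h(P)=0$. Thus $\{h=0\}$ is also open in $\mathcal Z$, and equals $\mathcal Z$.

It remains to make $\psi$ decreasing in $t$, by a reweighting as in \cite{FF}. For each $t$, the compact convex set $\{(P\psi_t,P\partial_t\psi_t):P\in\cM\}$ misses the half-line $\{0\}\times[0,\infty)$. The two can be strictly separated by a nonvertical line. This gives $\alpha\in\R$ with $\partial_t\psi(x,t)+\alpha\psi(x,t)<0$ for all $x$. The condition is open in $t$ and convex in $\alpha$, so $\alpha=\alpha(t)$ can be chosen smooth. A small multiple of $\psi(x,t)\exp\int_0^t\alpha$ satisfies the hypotheses of Lemma \ref{fast}.

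So $h$ is elicitable, $b_n(h)=O(n^{-r})$ for every $r$, and the sequential estimators exist. If $h$ is a polynomial in one mean, then this polynomial has no critical point in the range of the mean. Theorem \ref{fixed}, after a change of sign of $\varphi$ if needed, gives (i).

Otherwise $b_n(h)>0$ by Theorem \ref{fixed}, because the infimum defining $b_n(h)$ is attained. Indeed, any $f$ with absolute bias at most $1$ satisfies $\max f=\hE_\cM[f]\le2$ and $R^nf\ge-1$, so such $f$ form a compact set. This is (ii).
\end{proof}

We end with two parameters used in applications.

\begin{corollary}\label{var}
Let $E=[0,1]$. For the variance, $b_n\asymp n^{-1}$. For the expected shortfall $h(P)=\int_0^1\min\{1,P((u,1])/\alpha\}\,du$ with $0<\alpha<1$, we have $b_n\asymp n^{-1/2}$. In neither case does $\overline h$ have an unbiased sequential estimator.
\end{corollary}

\begin{proof}
On $[\delta_0,\delta_1]$ the variance is $s(1-s)$. On the segment from $\delta_{1/2}$ to $(1-\frac\alpha2)\delta_0+\frac\alpha2\delta_1$, the expected shortfall is
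\[
\frac s4+\frac12\min\Bigl\{1,\frac{1-s+s\alpha/2}{\alpha}\Bigr\}.
\]
Its slope changes from $\frac14$ to $\frac12-\frac1{2\alpha}<0$ at an interior point. Lemma \ref{lower}, with $p=2$ and $p=1$, gives the lower bounds. Lemma \ref{structure}(a) gives the last assertion.

For the upper bounds, let $f$ be the value of $h$ at the empirical law. Both functionals are concave and continuous, so $\hE_\cP[f]\le\overline h(\cP)$ by Jensen's inequality. Under $P^n$, the mean of $f$ is at least $h(P)-1/(4n)$ for the variance, and at least $h(P)-1/(2\alpha\sqrt n)$ for the expected shortfall.
\end{proof}

\begin{remark}
The lower bounds and impossibility results persist for unbounded observations, since one may restrict to models carried by a compact set. They concern the variance when the mean is uncertain. If all laws in the model are known to be centered, the upper variance is the upper mean of $X^2$, and $X_1^2$ is unbiased for it.
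\end{remark}

\end{document}
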